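# The Detection Boundary for a Scalar Confounder in High Dimensional Linear Models with Decaying Noise Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Chan detect a hidden scalar confounder from the first moment of the spectral measure of the regression vector. Their case studies suggest that this always works when the $n$ noise eigenvalues $\sigma_i$ decay polynomially, and can fail when they decay exponentially. We ask which decay makes a confounder easy to detect, and find the opposite order. We first show that the non-identifiable radius reported for exponential decay does not exist. We then determine, up to constants, the weakest confounder that any test can detect, for every regularly decaying spectrum, every causal strength and every sample size $L\ge 2n$. One adaptive test attains this boundary. When the causes explain a fixed variance, consistent detection is possible exactly when $\sum_i\sigma_i=\infty$, or when only $o(n^{2/3})$ directions lie at the bottom of the resolvable spectrum. Given the exact covariances, it is therefore possible for $\sigma_i=i^{-p}$ if and only if $p\le1$, and for $\sigma_i=\exp(-i^\beta)$ if and only if $\beta>1/3$. Between the two transitions we compute the exact limiting optimal power.

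## 1 Introduction

A regression of a target $Y$ on its potential causes $X=(x_1,\dots,x_n)^T$ mixes causal influence with the effect of hidden common causes. Janzing and Schölkopf [7] and Liu and Chan [9] study this in the model

$$X=bZ+E,\qquad Y=a^TX+cZ+F. \tag{1}$$

We take $Z,E,F$ to be independent centered Gaussians with covariances $1,\Sigma_E,v_F$. Put

$$\Sigma=\Sigma_E+bb^T,\qquad h=1+b^T\Sigma_E^{-1}b,\qquad w=\Sigma^{-1}b=\Sigma_E^{-1}b/h .$$

Then $w^T\Sigma w=1-1/h$. The regression vector and the residual variance are

$$\tilde a=\underbrace{a}_{\text{causal part}}+\underbrace{cw}_{\text{confounding part}},\qquad v=v_F+c^2/h .$$

The vectors $a$ and $b$ are uniform on spheres of radii $r_a$ and $r_b$. A confounder can be noticed because $a$ has no preferred direction relative to $\Sigma$, while $w$ does.

Liu and Chan measure this by the deviation $\mathcal D(\tilde a)$ of the first moment of a spectral measure. For $\sigma_i=\sigma_1/i$ they obtain the limit $c^2$. For $\sigma_i=\sigma_1e^{-(i-1)}$ they obtain a limit that vanishes at $r_b^2=e\sigma_1/2$. Two points are left open by this analysis.

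1. It applies concentration of measure outside the boundedness assumption under which it was proved, as their Remark 5 notes.
2. When $r_a$ is fixed and $\sigma_i\to0$, the variance of $a^TX$ tends to zero. A confounder of fixed size then faces no competition from the causes.

How does the decay of the spectrum determine the weakest detectable confounder? For $L$ samples, set

$$s^2=\frac{r_a^2}{n},\qquad \eta=\frac{v_F}{L},\qquad t=\sigma_n+\frac{\eta}{s^2},\qquad M=\#\{i\le n:\sigma_i\le2t\}. \tag{2}$$

Thus $M$ counts the directions that are at the bottom of the spectrum or are dominated by sampling error. We prove that the detection boundary for $|c|$ is $c_*$, where

$$c_*^2=(s^2+\eta)\,\min\Big\{1,\frac{M^{3/2}}{n}\Big\}. \tag{3}$$

No valid test beats guessing when $|c|\ll c_*$ (Theorem 2). A test that knows none of the parameters succeeds when $|c|\gg c_*$ (Theorem 3).

The two terms in (3) come from the two ends of the spectrum. At the top, $w$ has a component of order one along a few eigenvectors. At the bottom, it puts squared length about $n/M$ on about $M$ resolvable eigenvectors. This has to be compared with a chi-square fluctuation of order $\sqrt M$, which gives the critical size $M=n^{2/3}$.

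## 2 Related work

The model and the spectral measures come from [7]. That paper also observes informally that $w$ can align with the first or with the last principal component. The first moment statistic and the case studies are from [9].

Janzing and Schölkopf [8] give a test based on $\tilde a^T\Sigma^{-1}\tilde a$ for confounders with at least $n$ components. They point out that overfitting loads the same low eigendirections as confounding. Rendsburg et al. [10] correct the resulting bias in estimates of confounding strength, for limiting spectra bounded away from zero. Ćevid et al. [3] use the top of the spectrum to remove confounding when $a$ is sparse. To our knowledge, no detection boundary was known for model (1).

Signal detection under decaying eigenvalues has been studied for inverse problems [5] and for functional regression [4]. The alternatives there are smoothness classes. Here the signal $w$ is created by a rank one perturbation, and the main work is to find where it lies. Our lower bound uses Ingster's method of random signs [6].

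We use the following standard tools.

- **Anderson's inequality [1].** If $U$ has a symmetric log-concave density and $e$ is independent of $U$, then $P(\|U+e\|\le x)\le P(\|U\|\le x)$.
- **Singular values [11, Corollary 5.35].** The singular values of an $L\times n$ standard Gaussian matrix, $L\ge n$, are within $\sqrt n+x$ of $\sqrt L$ with probability at least $1-2e^{-x^2/2}$.
- **Hypercontractivity.** A centered Gaussian quadratic form $S$ satisfies $\mathbb ES^{2p}\le C_p(\mathbb ES^2)^p$.

## 3 Spectral measures and tests

**Definition 1 (Spectral weights).** Write $\Sigma=\sum_k\lambda_ku_ku_k^T$ with $\lambda_1\ge\dots\ge\lambda_n$. The spectral measure induced by $w$ is $\sum_k\omega_k\delta_{\lambda_k}$, where $\omega_k=\langle w,u_k\rangle^2$.

**Definition 2 (First moment deviation [9]).** With $\tau=\operatorname{tr}\Sigma/n$ and $Q=\Sigma-\tau I$, let $\mathcal D(\tilde a)=|\tilde a^TQ\tilde a|$.

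**Assumption 1.** The eigenvalues of $\Sigma_E$ are the first $n$ terms of a fixed sequence $\sigma_1\ge\sigma_2\ge\dots>0$. The vectors $a,b$ are independent and uniform on spheres of radii $r_a,r_b>0$. The numbers $r_b$ and $v_F>0$ are fixed. The numbers $r_a$ and $c$ may depend on $n$, and $c$ is bounded.

A test receives $L\ge2n$ independent samples of $(X,Y)$. We allow $L=\infty$, meaning that it receives their covariance matrix. Probabilities include the draw of $a$ and $b$.

**Definition 3 (Level and optimal power).** A test has level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ whenever $c\,r_b=0$, for all $\Sigma_E\succ0$ and all $r_a,v_F>0$. Its worst-case power is its smallest rejection probability in model (1), over all eigenvectors of $\Sigma_E$ and all radii of $a$ within a factor $1\pm n^{-1/4}$ of $r_a$. The optimal power $\pi_n$ is the supremum of the worst-case power over tests of level $\alpha$.

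The tests in this supremum may depend on $(\sigma_i),r_a,r_b,c$ and $v_F$.

Constants in $C,\lesssim,\asymp,O_P$ depend only on the fixed quantities in Assumption 1. In an eigenbasis of $\Sigma_E$ we write $b_i=r_bg_i/\|g\|$, with $g$ standard Gaussian. We often use the interlacing $\sigma_k\le\lambda_k\le\sigma_{k-1}$.

## 4 $\mathcal D(\tilde a_\infty)$ for a fixed eigenvalue sequence

We begin with the normalization of [9]. No regularity of the eigenvalues is needed here.

**Theorem 1 (No non-identifiable radius).** *Let Assumption 1 hold with $r_a$ and $c\ne0$ fixed. For every sequence $(\sigma_i)$ and every $r_b$, a subsequence of $\mathcal D(\tilde a)$ converges in distribution to an almost surely positive limit. For $\sigma_i=\sigma_1e^{-(i-1)}$ the whole sequence converges, and the limit is the non-atomic random variable*

$$c^2\left|1-\Big(1+\frac{e\sigma_1}{(e-1)r_b^2}\Big)\frac{\sum_{j\ge0}e^{-2j}\xi_j^2}{\big(\sum_{j\ge0}e^{-j}\xi_j^2\big)^2}\right|,\qquad \xi_j\ \text{i.i.d. }\mathcal N(0,1).$$

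*Proof.* We have $a^TQa=O_P(n^{-1/2})$, $a^TQw=O_P(n^{-1/2}\|Qw\|)$ and $Qw=b-\tau w$. So along any subsequence on which $\tau\|w\|^2$ is tight,

$$\mathcal D(\tilde a)=c^2\big|1-1/h-\tau\|w\|^2\big|+o_P(1).$$

If $\sigma_i\to\sigma_\infty>0$, the law of large numbers gives the limit $c^2r_b^4/(\sigma_\infty+r_b^2)^2$.

Now let $\sigma_i\to0$. Put $T_n=\sum_{i\le n}\sigma_i$, $U_n=\sum_{i\le n}\sigma_i^{-1}$ and $\rho_{n,i}=1/(\sigma_iU_n)$. By Jensen's inequality, $(\sum_i\rho_{n,i}g_i^2)^{-1/4}$ has bounded mean. Since $U_n/n\to\infty$, we get $h\to\infty$ in probability and

$$\tau\|w\|^2=(1+o_P(1))\Big(1+\frac{T_n}{r_b^2}\Big)R_n,\qquad R_n=\frac{\sum_i\rho_{n,i}^2g_i^2}{(\sum_i\rho_{n,i}g_i^2)^2}=O_P(\rho_{n,n}).$$

If $\liminf T_n\rho_{n,n}=0$, then $\mathcal D(\tilde a)\to c^2$ along a subsequence.

Otherwise $n\rho_{n,n}\to\infty$, because $T_n=o(n)$. From $U_{n-1}/U_n=1-\rho_{n,n}$ we obtain $U_n\gtrsim n^3$. Hence $\sigma_n\le n/U_n$ is summable, and $\rho_{n,n}\ge\epsilon$ for some $\epsilon>0$ and all $n$. It follows that $\rho_{n,n-j}\le U_{n-j}/U_n\le(1-\epsilon)^j$.

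Along a subsequence, $\rho_{n,n-j}\to\rho_j$ for every $j$, and $R_n$ converges in distribution to $\sum\rho_j^2\xi_j^2/(\sum\rho_j\xi_j^2)^2$. Given the other variables, this is a non-constant rational function of $\xi_0^2$, so it has no atoms. For exponential decay no subsequence is needed, and $\rho_j\propto e^{-j}$. ∎

**Remark 1.** Replacing each $\xi_j^2$ by $1$ gives the formula of [9]. This replacement is not valid, because a bounded number of eigenvalues carries most of $\operatorname{tr}\Sigma_E^{-1}$. Theorem 1 does not affect the general non-identifiable condition of [9] for spectra that spread over an interval as $n$ grows.

## 5 Limits of detection

### 5.1 Regular decay

Let $d_i=\log(\sigma_i/\sigma_{i+1})$.

**Assumption 2.** There is $A\ge1$ such that $d_i\ge1/(Ai)$ and $|\log(d_{i+1}/d_i)|\le A/i$ for all $i$.

This covers $\sigma_i\propto i^{-p}$ and $\sigma_i\propto\exp(-\kappa i^\beta)$ for all $p,\kappa,\beta>0$. Assumptions 1 and 2 are in force from now on.

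Put $m_i=\max\{1,1/d_i\}\le Ai$ and $m=m_n$. We have $d_i\asymp d_j$ when $j/4\le i\le4j$. Summing the gaps with index at least $j/2$ gives

$$\sigma_{j-l}\ge\sigma_je^{l/(Cm_j)}\quad(0\le l<j),\qquad\text{and so}\qquad\sigma_j\lesssim m_j/j. \tag{4}$$

### 5.2 Core lemmas

Let $N(x)=\sum_{i\le n}x/(\sigma_i+x)$ and $t^+=t+\sigma_{n-1}$.

**Lemma 1 (Counting).** *The number of $i\le n$ with $\sigma_i\le2\sigma_n$ is of order $m$, and $m\lesssim M\asymp N(t)\asymp N(t^+)$. If $M\le n/4$, then*

$$t^+\lesssim e^{-n/(Cm)}\sigma_{\lfloor n/2\rfloor}\lesssim m/n .$$

*Proof.* The first claim follows from (4) and from $d_i\asymp d_n$ on $[n/2,n]$. It implies $m\lesssim M$. Clearly $M\le3N(t)\le3N(t^+)\le3n$, which settles the case $M>n/4$.

Otherwise put $J=n-M$, so that $t^+\le2\sigma_J$. By (4),

$$N(t^+)\le M+2\sum_{l\ge0}e^{-l/(Cm)}\lesssim M.$$

For the last claim, apply (4) with $j=J$ and $l=J-\lfloor n/2\rfloor\ge n/4$. ∎

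The next lemma shows that the weights of $w$ fall off with the inverse square of the distance, in rank, from the bottom of the spectrum.

**Lemma 2 (Inverse square profile).** *Fix $j_0\ge2$ with $\sigma_{j_0}\le r_b^2/16$. Then $\omega_k\le C$ for $k\le j_0$. On the event $\mathcal E=\{n/2\le\|g\|^2\le2n\}$,*

$$\omega_{j+1}\le W_j\,\frac{n}{(n-j+m)^2}\qquad(j_0\le j<n),$$

*where $\mathbb EW_j^2\le C$ for $j\le n-10$, and $W_j=O_P(1)$ for the remaining $j$.*

*Proof.* The first claim follows from $\omega_k\le r_b^2/\lambda_k^2$.

Almost surely $\lambda=\lambda_{j+1}$ lies in $(\sigma_{j+1},\sigma_j)$. Put $y_i=\lambda/(\sigma_i-\lambda)$. The eigenvector $u_{j+1}$ is proportional to $(\Sigma_E-\lambda)^{-1}b$, and the secular equation [2] gives

$$\lambda+\sum_ib_i^2y_i=0,\qquad \omega_{j+1}=\Big(\sum_ib_i^2y_i^2\Big)^{-1}. \tag{5}$$

We have $n-j+m_j\gtrsim n-j+m$, so it suffices to prove the bound with $m_j$ in place of $m$. We work on $\mathcal E$.

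*A crude bound.* For $j<i\le j+10$ we have $|y_i|\ge\sigma_j/(\sigma_j-\sigma_i)\gtrsim m_j$. Thus

$$\omega_{j+1}\lesssim\frac{n}{m_j^2\chi_j},\qquad\chi_j=\sum_{j<i\le\min(j+10,n)}g_i^2. \tag{6}$$

For $j\le n-10$ we have $\mathbb E\chi_j^{-4}\le C$. This proves the lemma when $n-j<Km_j$, for any fixed $K\ge10$.

*A finer bound.* Let $n-j\ge Km_j$, with $K$ large. For $i\ne j$, $y_i$ is an increasing function of $\lambda\in(\sigma_{j+1},\sigma_j]$. So (5) yields

$$b_j^2y_j\ge\frac{r_b^2S_j}{\|g\|^2}-\sigma_j,\qquad S_j=\sum_{i\ne j}\frac{\sigma_j}{\sigma_j-\sigma_i}\,g_i^2 .$$

Also $\sigma_j\le r_b^2(n-j)/(8n)$. For $j\le n/2$ this follows from the choice of $j_0$, and for $j>n/2$ it follows from (4) once $K$ is large. Consequently,

$$S_j\ge\frac{n-j}2\quad\Longrightarrow\quad\omega_{j+1}\le\frac{b_j^2}{(b_j^2y_j)^2}\lesssim\frac{n\,g_j^2}{(n-j)^2}. \tag{7}$$

*The mean of $S_j$.* Let $\varphi(x)=1/(e^x-1)$ and $\Gamma_l^\pm=|\log(\sigma_j/\sigma_{j\pm l})|$. Then

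$$\mathbb ES_j=n-j+\sum_{l=1}^{n-j}\varphi(\Gamma_l^+)-\sum_{l=1}^{j-1}\varphi(\Gamma_l^-).$$

Consider first $l\le m_j/(2A)$. Such $l$ are at most $j/2$ and occur in both sums. Assumption 2 gives $\Gamma_l^\pm\asymp ld_j$ and $|\Gamma_l^+-\Gamma_l^-|\lesssim l^2d_j/j$. Since $|\varphi'(x)|\le x^{-2}$, the two terms differ by $O(1/(jd_j))=O(1)$.

For larger $l$, (4) gives $\varphi(\Gamma_l^-)\lesssim e^{-l/(Cm_j)}$. Altogether,

$$\mathbb ES_j\ge n-j-Cm_j\ge\tfrac34(n-j).$$

*The fluctuation of $S_j$.* We have $\Gamma_l^+\gtrsim d_j\min(l,j)$ and $\Gamma_l^-\gtrsim l/m_j$. So the coefficient of $g_{j+l}^2$ is $O(1+m_j/l)$, and that of $g_{j-l}^2$ is $O(m_j/l)$. Hence $\operatorname{Var}S_j\lesssim n-j+m_j^2\lesssim m_j(n-j)$. Hypercontractivity gives

$$P\big(S_j<(n-j)/2\big)\lesssim\big(m_j/(n-j)\big)^8 .$$

Use (6) and the Cauchy–Schwarz inequality on this event, and (7) on its complement. The result is $\mathbb E[\omega_{j+1}^2;\mathcal E]\lesssim n^2/(n-j)^4$. ∎

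To locate the mass of $w$, we use

$$\Psi(x)=w^T\Sigma(\Sigma+x)^{-1}w=\sum_k\frac{\lambda_k\omega_k}{\lambda_k+x}.$$

This function is decreasing, and $\Psi(Kx)\ge\Psi(x)/K$ for $K\ge1$.

**Lemma 3 (Mass near the bottom).** *For every $k$, $\Psi(\sigma_k/256)\le257/\sum_{i\ge k}b_i^2$. If $M\le n/4$, then $1/\Psi(t^+)=O_P(M/n)$.*

*Proof.* Let $G(x)=1+\sum_ib_i^2/(\sigma_i+x)$, so that $G(0)=h$. The Sherman–Morrison formula gives $b^T(\Sigma+x)^{-1}b=1-1/G(x)$. Hence

$$\Psi(x)=\frac1{xG(x)}\cdot\frac{h-G(x)}h .$$

For $x=\sigma_k/256$ we have $xG(x)\ge\sum_{i\ge k}b_i^2/257$, which proves the first claim.

For the second, Lemma 1 and (4) give

$$\mathbb E[t^+G(t^+)]=t^++\frac{r_b^2N(t^+)}n\lesssim\frac Mn,\qquad \mathbb Eh\lesssim\frac m{n\sigma_n}.$$

Moreover,

$$h-G(t^+)\ge\frac1{6\sigma_n}\sum_{i:\,\sigma_i\le2\sigma_n}b_i^2 .$$

The last sum has order $m$ terms, so its reciprocal is $O_P(n/m)$. Thus $h/(h-G(t^+))=O_P(1)$. ∎

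Finally, let $\hat\Sigma$ be the uncentered sample covariance of $X$, with $\hat\Sigma=\Sigma$ if $L=\infty$. Since $L\ge2n$, the singular value bound shows that

$$\Sigma/16\preceq\hat\Sigma\preceq16\Sigma \tag{8}$$

with probability tending to one, uniformly in $\Sigma$.

### 5.3 Impossibility below the boundary

**Theorem 2 (Lower bound).** *If $c=o(c_*)$, then $\pi_n\to\alpha$. If $c=O(c_*)$, then $\limsup\pi_n<1$. Both statements also hold along subsequences.*

*Proof. Step 1: reduction to a sequence model.* Draw the eigenvectors of $\Sigma_E$ from the Haar measure, and draw $a\sim\mathcal N(0,s^2I)$. The radius of $a$ leaves the window of Definition 3 with probability $o(1)$. So it suffices to bound the average power under this prior.

Condition on $\Sigma$ and $(\omega_k)$. These determine $h$ and $v$. The law of $(\Sigma,w)$ is invariant under simultaneous rotation, so the signs $\varepsilon_k$ of $\langle w,u_k\rangle$ are conditionally independent and uniform.

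Compare with the model that has $b=0$, $c=0$, noise covariance $\Sigma$, noise variance $v$ and the same Gaussian $a$. It is a mixture of unconfounded models, so the test rejects it with probability at most $\alpha$.

The design and the least squares residuals have the same law in both models. Given the design, the least squares vector is Gaussian with mean $cw$ or $0$, and with covariance $s^2I+(v/L)\hat\Sigma^{-1}$. On (8), this covariance dominates $s^2I+(\eta/16)\Sigma^{-1}$. So on (8) the data can be simulated, by adding independent noise, from an observation in the problem

$$P_0:\ x_k=\xi_k\qquad\text{against}\qquad P_1:\ x_k=\varepsilon_k\theta_k+\xi_k,\qquad\theta_k^2=\frac{c^2\omega_k}{s^2+\eta/(16\lambda_k)}. \tag{9}$$

Here the $\xi_k$ are independent standard Gaussians. Our test induces a test of level $\alpha+o(1)$ in (9), with the same power up to $o(1)$.

Since $\log\cosh x\ge x^2/2-x^4/12$,

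$$\mathrm{KL}(P_0\|P_1)=\sum_k\Big(\frac{\theta_k^2}2-\mathbb E\log\cosh(\theta_k\xi_k)\Big)\le\frac14\sum_k\theta_k^4. \tag{10}$$

*Step 2: the size of $\sum\theta_k^4$.* The terms with $k\le j_0$ contribute $O(c^4/(s^2+\eta)^2)$. By Lemma 2 and $\lambda_{j+1}\le\sigma_j$, the others contribute $O_P(c^4H)$, where

$$H=\sum_{j<n}\frac{n^2}{(n-j+m)^4\,(s^2+\eta/\sigma_j)^2}.$$

We claim that

$$H\lesssim\frac{n^2}{M^3(s^2+\eta)^2}. \tag{11}$$

We always have $s^2+\eta/\sigma_j\gtrsim s^2+\eta$. This proves (11) for the terms with $n-j\ge M/2$. It also proves it for all terms if $M\le Km$, for any fixed $K$.

Let $M>Km$ with $K$ large, and put $j_1=n-M+1$, so that $\sigma_{j_1}\le2t$. By (4),

$$\sigma_j\le\sigma_{j_1}e^{-M/(Cm)}\qquad\text{whenever }n-j<M/2 .$$

Taking $j=n$ gives $\sigma_n\le t/2$, and hence $t\le2\eta/s^2$. Thus $\sigma_{j_1}\le\min\{\sigma_1,4\eta/s^2\}$, which gives $\eta/\sigma_{j_1}\gtrsim s^2+\eta$. The remaining terms of $H$ therefore sum to at most

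$$\frac{Cn^2e^{-2M/(Cm)}}{m^3(s^2+\eta)^2}\lesssim\frac{n^2}{M^3(s^2+\eta)^2}.$$

This proves (11). Consequently $\sum_k\theta_k^4=O_P((c/c_*)^4)$.

*Step 3: conclusion.* The divergence between the two Bernoulli laws of the test's decision is at most (10).

If $c=o(c_*)$, then (10) tends to zero in probability, and the power is at most $\alpha+o(1)$. Guessing attains $\alpha$.

If $c=O(c_*)$, then (10) is bounded by a constant with probability at least $1/2$. On that event the test accepts with probability at least $1-\alpha-o(1)$ under $P_0$. So its acceptance probability under $P_1$ is bounded away from zero. ∎

## 6 Methodology

Our test examines both ends of the spectrum. At the bottom it subtracts the expected sampling error, and discounts the directions in which that error dominates.

> **Algorithm 1: Confounder detection from the two ends of the spectrum**
>
> **Input:** $L$ samples of $(X,Y)$ and a threshold $\gamma$.
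>
> 1. Compute $\hat\Sigma=\sum_k\hat\lambda_k\hat u_k\hat u_k^T$ with decreasing eigenvalues, the least squares vector $\hat a$, and $z_k=\langle\hat a,\hat u_k\rangle$.
> 2. Let $\hat\eta$ be the residual sum of squares divided by $L(L-n)$. If $L=\infty$, use $\hat a=\tilde a$ and $\hat\eta=0$.
> 3. Let $\hat s^2$ be the average of $z_k^2$ over $k\le n/2$. Put
> $$\hat t=\hat\lambda_n+\frac{\hat\eta}{\hat s^2},\qquad\hat M=\sum_k\frac{\hat t}{\hat\lambda_k+\hat t},\qquad f_k=\frac{\hat\lambda_k}{(\hat\lambda_k+\hat t)(\hat M+n-k)}.$$
> 4. Compute
> $$\mathcal D_{\rm top}=\max_{k<l}\frac{|z_k|}{l^3|z_l|},\qquad\mathcal D_{\rm low}=\frac{\sqrt{\hat M}}{\hat s^2}\sum_{k>n/2}f_k\Big(z_k^2-\hat s^2-\frac{\hat\eta}{\hat\lambda_k}\Big).$$
> 5. Report a confounder if $\max\{\mathcal D_{\rm top},\mathcal D_{\rm low}\}>\gamma$.

Put $\hat w_k=\langle w,\hat u_k\rangle$ and $\eta'=v/L$. Given $b$ and the design,

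$$z_k=a_k+e_k+c\hat w_k .$$

Here $(a_k)$ is uniform on the sphere of radius $r_a$, $e_k\sim\mathcal N(0,\eta'/\hat\lambda_k)$, and $\hat\eta/\eta'\sim\chi^2_{L-n}/(L-n)$, all independent. For $L=\infty$ we read $\eta'/\hat\eta$ as $1$.

**Lemma 4 (Comparison of coordinates).** *Suppose $c\,r_b=0$. Let $l_1,\dots,l_K$ be distinct indices larger than $k$, and let $n\ge K+3$. Then $Kz_k^2/\sum_iz_{l_i}^2$ is stochastically at most Fisher's $F_{1,K}$.*

*Proof.* The variance of $e_{l_i}$ is at least that of $e_k$. Split off the excess as an independent Gaussian vector. Without it, $(z_k,z_{l_1},\dots,z_{l_K})$ is spherically symmetric, so the ratio has the law $F_{1,K}$. This vector also has a log-concave density, because $n\ge K+3$. Condition on $z_k$ and apply Anderson's inequality to restore the excess. ∎

**Lemma 5 (Conditional moments).** *Condition also on $\hat\eta$ and on $a_k,e_k$ for $k\le n/2$. Let $s_1^2$ be the conditional mean of $a_n^2$, and put*

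$$B=\frac{c^2\sqrt{\hat M}}{\hat s^2}\sum_{k>n/2}f_k\hat w_k^2,\qquad\Lambda=\frac{s_1^2}{\hat s^2}+\frac{\eta'}{\hat\eta}.$$

*For any $\Sigma_E\succ0$, the conditional mean of $\mathcal D_{\rm low}$ is*

$$B+\vartheta_1\big(s_1^2/\hat s^2-1\big)+\vartheta_2\big(\eta'/\hat\eta-1\big)\qquad\text{with}\quad0\le\vartheta_1,\vartheta_2\le\sqrt{3n},$$

*and its conditional variance is at most $6\Lambda(\Lambda+B)$.*

*Proof.* The conditioning fixes $\hat s,\hat t,\hat M$ and the $f_k$. It leaves $(a_k)_{k>n/2}$ uniform on a sphere.

Let $q_k=1/(\hat M+n-k)$. Then $f_k\le q_k$ and $f_k\hat\eta/\hat\lambda_k\le q_k\hat s^2$. Since $\hat M\ge1/2$, we have $\hat M\sum q_k^2\le3$, and so $\sqrt{\hat M}\sum q_k\le\sqrt{3n}$. This gives the mean.

Put $v_k=s_1^2+\eta'/\hat\lambda_k$. The variance of $\sum f_kz_k^2$ is at most

$$2\sum f_k^2v_k^2+4c^2\sum f_k^2\hat w_k^2v_k .$$

Now use $f_kv_k\le\Lambda q_k\hat s^2$ and $\hat Mq_k\le1$. ∎

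**Theorem 3 (Adaptive upper bound).** *There is a threshold $\gamma$, depending only on $\alpha$, for which Algorithm 1 has level $\alpha$ for all $n\ge4$ and $L\ge2n$. If $|c|/c_*\to\infty$, its worst-case power tends to one.*

*Proof. Level.* By Lemma 4 with $K=1$,

$$P(\mathcal D_{\rm top}>\gamma)\le\sum_l\frac{2(l-1)}{\pi\gamma l^3}\le\frac2\gamma .$$

By Anderson's inequality, $\hat s^2$ is stochastically at least the average of $a_k^2$ over $k\le n/2$. That average and $s_1^2$ are $s^2$ times rescaled beta variables whose laws depend only on $n$. Also $L-n\ge n$. Hence

$$\sqrt n\,(s_1^2/\hat s^2-1)_+,\qquad\sqrt n\,|\eta'/\hat\eta-1|,\qquad\Lambda$$

are tight, uniformly over $n$, $L$ and all unconfounded models. Lemma 5 with $B=0$ and Chebyshev's inequality give a uniform bound on $P(\mathcal D_{\rm low}>\gamma)$ that tends to zero as $\gamma\to\infty$.

*Power.* Take any sequence of models allowed by Definition 3. By Lemma 1, moving $r_a$ within its window changes $c_*$ by a bounded factor. Note that $\eta'\asymp\eta$. We work on (8). After passing to a subsequence, one of two cases holds.

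*Case 1: $c^2/(s^2+\eta)\to\infty$.* For any vector $x$ independent of the samples,

$$\mathbb E\|(\hat\Sigma-\Sigma)x\|^2\le2\operatorname{tr}\Sigma\cdot x^T\Sigma x/L .$$

We have $\operatorname{tr}\Sigma=o(n)$, $w^T\Sigma w\le1$ and $\mathbb E\|\Sigma_Eb\|^2=r_b^2\operatorname{tr}\Sigma_E^2/n\to0$. Therefore

$$\|\hat\Sigma b-r_b^2b\|=o_P(1),\qquad\|\hat\Sigma w-b\|=o_P(1). \tag{12}$$

Fix $l$ with $16\sigma_{l-1}\le r_b^2/2$. Then $\hat\lambda_j\le r_b^2/2$ for $j\ge l$, and (12) gives $\sum_{j\ge l}\langle b,\hat u_j\rangle^2=o_P(1)$.

For $k\le l$ we have $\hat\lambda_k\asymp1$ and $\hat\lambda_k\hat w_k=\langle b,\hat u_k\rangle+o_P(1)$. So $\hat w_l=o_P(1)$, while $\max_{k<l}|\hat w_k|$ stays away from zero. Since $a_k+e_k=o_P(c)$ for $k\le l$, we get $\mathcal D_{\rm top}\to\infty$ in probability.

*Case 2: $c^2\lesssim s^2+\eta$.* Then $M=o(n^{2/3})$, and Lemma 1 gives $\eta/s^2\lesssim\sigma_{\lfloor n/2\rfloor}/n$. Consequently

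$$c^2\lesssim s^2,\qquad\frac{c^2n}{s^2M^{3/2}}\to\infty .$$

Let $\hat\Psi(x)=w^T\hat\Sigma(\hat\Sigma+x)^{-1}w$. The map $\Sigma\mapsto\Sigma(\Sigma+x)^{-1}$ is operator monotone, so (8) gives $\Psi(16x)\le\hat\Psi(x)\le\Psi(x/16)$. By Lemma 3,

$$\sum_{l\le k}\hat w_l^2\le2\hat\Psi(\hat\lambda_k)\le\frac{514}{\sum_{i\ge k}b_i^2}. \tag{13}$$

It follows that $\sum_{k\le n/2}(e_k+c\hat w_k)^2=O_P(s^2)$. Hence $\hat s^2=s^2(1+O_P(n^{-1/2}))$.

With probability tending to one, $t\lesssim\hat t\lesssim t^+$. By (8) and interlacing, $\hat M$ is comparable to a number in $[N(\hat t)-1,N(\hat t)]$. Since also $\hat M\ge1/2$, Lemma 1 gives $\hat M\asymp M$.

For a fixed integer $K$, keep only the indices $k>n-KM$ and apply (13):

$$\sum_{k>n/2}f_k\hat w_k^2\ge\frac1{\hat M+KM}\Big(\hat\Psi(\hat t)-\frac{514}{\sum_{i\ge n-KM}b_i^2}\Big).$$

Given $\epsilon>0$, Lemma 3 provides $\delta>0$ such that $\hat\Psi(\hat t)\ge\delta n/M$ with probability at least $1-\epsilon$ for large $n$. Choose $K$ so large that the subtracted term is at most $\delta n/(2M)$ with probability at least $1-\epsilon$. On these events, $B$ is at least a constant times $c^2n/(s^2M^{3/2})$.

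So $B\to\infty$ in probability. By Lemma 5, $\mathcal D_{\rm low}=B+O_P(1+\sqrt B)\to\infty$. ∎

## 7 Identifiability of confounding

### Eigenvalues decay polynomially

For $\sigma_i\propto i^{-p}$ we have $M\asymp m\asymp n$. The boundary is $c_*\asymp(r_a^2/n+1/L)^{1/2}$ for every $p>0$.

### Eigenvalues decay exponentially

Let $\sigma_i\propto\exp(-\kappa i^\beta)$ and $L=\infty$. Then $M\asymp\max\{1,n^{1-\beta}\}$, and

$$\frac{c_*}{r_a}\asymp\begin{cases}n^{-1/2},&\beta\le1/3,\\ n^{-(1+3\beta)/4},&1/3\le\beta\le1,\\ n^{-1},&\beta\ge1.\end{cases}$$

Since $M\ge1$, the last rate is the smallest that (3) allows. Exponential decay is thus the easiest case.

**Remark 2.** The first moment misses this gain. For a summable spectrum, the proof of Theorem 1 gives $\tau\|w\|^2=O_P(1)$. So the confounder changes $\tilde a^TQ\tilde a$ by $O_P(c^2+|c|s)$, while the standard deviation of $a^TQa$ is of order $s^2$. The change is negligible whenever $c=o(r_a/\sqrt n)$. For exponential decay, Algorithm 1 detects confounders that are smaller by any factor $o(\sqrt n)$.

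### The causes explain a fixed variance

Now choose $r_a$ so that the causal variance $V=\mathbb E\,a^T\Sigma a=r_a^2\tau$ is a fixed positive number. Let $c\ne0$ be fixed.

**Corollary 1 (Two transitions).** *In this setting, $\pi_n\to1$ if and only if $\sum_i\sigma_i=\infty$ or $M=o(n^{2/3})$. In particular:*

1. *For $\sigma_i\propto i^{-p}$, this holds if and only if $p\le1$, whatever $L\ge2n$ is.*
2. *For $\sigma_i\propto\exp(-\kappa i^\beta)$, this holds if and only if $\beta>1/3$ and $\log L\ge\kappa n^\beta-o(n^{\beta-1/3})$.*
3. *If $\log L=O(n^{1/3})$, this holds if and only if $\sum_i\sigma_i=\infty$.*

*Proof.* By Theorems 2 and 3, $\pi_n\to1$ if and only if $c_*\to0$. Here $s^2=V/(r_b^2+\sum_{i\le n}\sigma_i)$ and $\eta\to0$. The criterion and the first item follow from (3).

In the second item, $M\gtrsim n^{1-\beta}$ forces $\beta>1/3$. For such $\beta$, $M=o(n^{2/3})$ means that for every $\epsilon>0$, eventually $\sigma_{n-\lfloor\epsilon n^{2/3}\rfloor}>2t$. Now use $t\asymp\sigma_n+1/L$ and

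$$\log\sigma_{n-\lfloor\epsilon n^{2/3}\rfloor}=-\kappa n^\beta+(1+o(1))\,\kappa\beta\epsilon\,n^{\beta-1/3}.$$

For the third item, suppose the spectrum is summable and $M=o(n^{2/3})$. Lemma 1 gives $1/L\lesssim e^{-n/(Cm)}$ with $m=o(n^{2/3})$. So $\log L/n^{1/3}\to\infty$. ∎

Between the two transitions, the whole data set is worth a single Gaussian observation.

**Theorem 4 (Exact optimal power).** *In the same setting, let $T=\sum_i\sigma_i<\infty$ and $M/n^{2/3}\to\infty$, and suppose $r_b^2\ne\sigma_i$ for all $i$. Then*

$$\pi_n\to P\big(|\xi+\zeta|>q_\alpha\big),\qquad\zeta^2=\frac{c^2}V\Big(1+\frac T{r_b^2}\Big),$$

*where $\xi\sim\mathcal N(0,1)$ and $P(|\xi|>q_\alpha)=\alpha$.*

*Proof.* Note that $c^2/(r_b^2s^2)\to\zeta^2$.

For the upper bound, return to (9). By (11), $\sum_{k>j_0}\theta_k^4=o_P(1)$. By (10) and Pinsker's inequality, we may set these means to zero at a cost $o(1)$.

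Since $\Sigma b-r_b^2b\to0$ and $\lambda_{j_0}\ge\sigma_{j_0}$, we have $\sum_{k\le j_0}\omega_k\le r_b^{-2}+o_P(1)$. Thus $\sum_{k\le j_0}\theta_k^2\le\zeta^2+o_P(1)$.

Pair each sign vector with its negative. By the Neyman–Pearson lemma, the best level $\alpha$ test of $\mathcal N(0,I)$ against the equal mixture of $\mathcal N(\pm\theta,I)$ has power $P(|\xi+\|\theta\||>q_\alpha)$. This proves the upper bound.

For the lower bound, fix $K$ and let $k=1+\#\{i:\sigma_i>r_b^2\}$. Reject when $Kz_k^2/\sum_{i=1}^Kz_{k+i}^2$ exceeds the upper $\alpha$ quantile of $F_{1,K}$. This test has level $\alpha$ by Lemma 4.

We have $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le2(\operatorname{tr}\Sigma)^2/L\to0$. With $\Pi$ the projection onto $b^\perp$, we also have $\|\Sigma_E-\Pi\Sigma_E\Pi\|=o_P(1)$. So each $\hat\lambda_j$, for fixed $j$, converges to the $j$th largest of $r_b^2,\sigma_1,\sigma_2,\dots$. In particular $\hat\lambda_k\to r_b^2$, and this eigenvalue stays separated from the others.

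By (12), $|\hat w_k|\to1/r_b$ and $\hat w_{k+i}\to0$. Hence $(|z_k|,z_{k+1},\dots,z_{k+K})/s$ converges in distribution to $(|\xi+\zeta|,\xi_1,\dots,\xi_K)$, with independent standard Gaussians. Let $K\to\infty$. ∎

For example, take $\sigma_i=i^{-2}$, $r_b^2=2$ and $c^2=V$, so that the confounder contributes as much variance to $Y$ as all the causes together. Then $\zeta^2=1+\pi^2/12$. At level $0.05$ the limiting optimal power is about $0.27$, even with the exact covariances.

## 8 Conclusions

For regularly decaying noise spectra, the weakest detectable scalar confounder is given by (3), and one adaptive test attains this rate. Decay faster than $\exp(-i^{1/3})$ helps detection, provided that all but $o(n^{2/3})$ directions can be resolved. Slower summable decay leaves a confounder only partly detectable once the causes explain a fixed variance.

Our results are asymptotic, and we have not optimized the threshold $\gamma$. We have not determined the exact power when $M\asymp n^{2/3}$, or the boundary for irregular spectra, for non-Gaussian noise or for $L<2n$.

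## References

[1] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS*, 6:170–176.

[2] Bunch, J. R., Nielsen, C. P., and Sorensen, D. C. (1978). Rank-one modification of the symmetric eigenproblem. *Numerische Mathematik*, 31:31–48.

[3] Ćevid, D., Bühlmann, P., and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *Journal of Machine Learning Research*, 21. arXiv:1811.05352.

[4] Hilgert, N., Mas, A., and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. *Annals of Statistics*, 41. arXiv:1206.1194.

[5] Ingster, Y. I., Sapatinas, T., and Suslina, I. A. (2012). Minimax signal detection in ill-posed inverse problems. *Annals of Statistics*, 40. arXiv:1001.1853.

[6] Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

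[7] Janzing, D. and Schölkopf, B. (2018). Detecting confounding in multivariate linear models via spectral analysis. *Journal of Causal Inference*, 6(1). arXiv:1704.01430.

[8] Janzing, D. and Schölkopf, B. (2018). Detecting non-causal artifacts in multivariate linear regression models. *ICML*. arXiv:1803.00810.

[9] Liu, F. and Chan, L. (2018). Confounder detection in high dimensional linear models using first moments of spectral measures. *Neural Computation*, 30(8). arXiv:1803.06852.

[10] Rendsburg, L., Vankadara, L. C., Ghoshdastidar, D., and von Luxburg, U. (2022). A consistent estimator for confounding strength. arXiv:2211.01903.

[11] Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
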